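\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{{\rm x}}
\newcommand{\z}{{\rm z}}
\newcommand{\dd}{{\rm d}}
\newcommand{\F}{{\rm F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title{A Short Proof of the Log-Determinant Formula of Self-Averaging
Expectation Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of \c{C}akmak, Opper, Fleury and Winther that splits
the log-determinant arising in expectation propagation into three simpler
log-determinants. All but one of its fixed-point equations can be solved along
a single curve, and the formula follows from one differentiation along that
curve. No integral representation of the R- or S-transform is needed. The same
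curve settles existence and uniqueness in finite dimensions. We show by
examples that the original statement needs correcting. Its error term is $o(N)$
rather than $O(1)$, and its existence and uniqueness claims must be qualified
when some precisions are negative. We prove the theorem with these corrections.
A separate argument recovers the $O(1)$ error, in probability, for invariant
random matrices.
\end{abstract}

\section{Introduction}
Gaussian expectation propagation (EP) \cite{Minka,OW} replaces a posterior
distribution by a Gaussian whose parameters are fixed by moment matching. Its
variance updates come from the log-determinant of a large precision matrix,
and each of them costs a matrix inversion.

\c{C}akmak, Opper, Fleury and Winther \cite{SAEP} proposed to remove this cost
by means of free probability. Their Theorem~1 expresses the log-determinant
through three separate spectra, coupled only by a few scalars. Their derivation
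imports two integral representations of the logarithmic potential, one by the
R-transform and one by the S-transform. Each is applied three times, and the
resulting variables are then matched through entropy identities, scaling rules
and the relation between the two transforms. We know of no other proof. The
sequel \cite{CO} treats the cavity variances directly, under further freeness
assumptions, and remarks that the scalar equations may have several solutions.

Related formulas are known for a single free convolution. Arizmendi and
Johnston \cite{AJ} obtain them from large deviations and entropic optimal
transport, at points sufficiently far from the spectrum. Belius, Concetti and
Genovese \cite{BCG} treat the additive case up to the spectral edge. They
identify the value of their functional by differentiating at a critical point,
a device familiar from deterministic equivalents, see e.g.\ \cite{HLN}. We use
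this device too. The stationarity behind it is that of the expectation
consistent free energy \cite{OW}. It is noticed in \cite[Sec.~V]{SAEP}, where
it serves to apply the theorem.

In this paper we solve the scalar equations first. All but one of them describe
a monotone curve. On this curve the two convolution hypotheses become
equalities between Stieltjes transforms, and one differentiation gives the
limiting formula. Appendices~\ref{prelim} and~\ref{parta} thereby replace the
derivation of that formula in \cite{SAEP}, together with its three lemmas, and
they quote no result of free probability. Appendix~\ref{partb} adds existence
and uniqueness in finite dimensions, which \cite{SAEP} asserts without proof.

The theorem cannot be proved exactly as printed. It claims an $O(1)$ error,
whereas its derivation compares normalized limits and so addresses only $o(N)$.
We show that $o(N)$ is the best possible under its hypotheses. Moreover,
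existence and uniqueness can both fail when some precisions are negative.
Theorem~\ref{main} is the corrected statement, and each correction is justified
by a counterexample. Theorem~\ref{haar} restores the $O(1)$ error, in
probability, for the invariant ensembles that motivate \cite{SAEP}.

Section~II recalls the model and the formula. Section~III states the results,
Section~IV gives the counterexamples, and Section~V concludes. The proofs are
in the Appendices.

\subsubsection*{Notations}
For an $n\times n$ matrix $X$ we write $\Tr X\triangleq\tr X/n$ and
$\phi(X)\triangleq\lim\Tr X$. The transpose is $X^\dagger$. The limiting
eigenvalue distribution (LED) $\F_X$ is the weak limit of the empirical one,
and $\ell_X$ is the left end of its support. A superscript $K$ marks a quantity
computed from empirical distributions. We write $a\simeq b$ for $a-b\to0$, and
$O_P$ for a bound in probability. Limits are taken as $K\to\infty$ with
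$\alpha\triangleq N/K$ fixed.

\section{The Model and Its Log-Determinant}
Let $H$ be a real $N\times K$ measurement matrix. EP assigns diagonal precision
matrices $\Lambda_\x$ and $\Lambda_\z$ to a latent vector $x$ and to its image
$z=Hx$. The entries of $\Lambda_\x$ may be negative. We set
\[
W\triangleq H^\dagger H,\qquad \tilde W\triangleq HH^\dagger,\qquad
J\triangleq H^\dagger\Lambda_\z H,\qquad M\triangleq\Lambda_\x+J .
\]
In subscripts we abbreviate $\Lambda_\x$ and $\Lambda_\z$ to $\x$ and $\z$. The
formula of \cite{SAEP} reads
\begin{equation}\label{formula}
\ln\det M=\ln\det(\Lambda_\x+v_\x I)+\ln\det(\Lambda_\z+v_\z I)
+\ln\det(\lambda_\x I+\lambda_\z W)+K\ln\chi_\x+N\ln\chi_\z+\epsilon .
\end{equation}
Here $\chi_{\rm a}=1/(\lambda_{\rm a}+v_{\rm a})$ for ${\rm a}\in\{\x,\z\}$,
a convention that we keep throughout, and
\begin{subequations}\label{fix}
\begin{align}
v_\x&=\lambda_\z{\rm R}^K_W(-\lambda_\z\chi_\x),\label{fixR}\\
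v_\z&=\lambda_\x{\rm S}^K_{\tilde W}(-\lambda_\z\chi_\z),\label{fixS}\\
\chi_\z&=\Tr(\Lambda_\z+v_\z I)^{-1},\label{fixz}\\
\chi_\x&=\Tr(\Lambda_\x+v_\x I)^{-1}.\label{fixx}
\end{align}
\end{subequations}
The transforms ${\rm R}$ and ${\rm S}$ are recalled below. We call a solution
\emph{admissible} if all six scalars are positive and $\Lambda_\x+v_\x I$ is
positive definite. The \emph{limiting equations} are \eqref{fix} with LEDs in
place of empirical distributions.

\section{Free Convolutions and Asymptotic Results}
\subsection{The R- and S-Transforms}
For a compactly supported $\F_X$ and $s>-\ell_X$ let
\[
g_X(s)\triangleq\int\frac{\dd\F_X(x)}{x+s},\qquad
p_X(s)\triangleq1-sg_X(s),\qquad
h_X(s)\triangleq\frac1{g_X(s)}-s=\frac{p_X(s)}{g_X(s)} .
\]
These functions are analytic and $g_X'<0$. The Cauchy--Schwarz inequality gives
$h_X'=-g_X'/g_X^2-1\ge0$. By Jensen's inequality $h_X$ is at most the mean of
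$\F_X$. If $\F_X\ne\delta_0$ is supported in $[0,\infty)$, then $p_X'<0$ on
$(0,\infty)$, where $p_X$ falls from $1-\F_X(0)$ to $0$. The usual definitions
of the transforms \cite{VDN,SAEP} amount to
\begin{equation}\label{RS}
{\rm R}_X(-\chi)=\frac1\chi-s\iff g_X(s)=\chi,\qquad\quad
{\rm S}_X(-b)=\frac{1-b}{bs}\iff p_X(s)=b .
\end{equation}
Since $XY$ and $YX$ have the same nonzero eigenvalues,
\begin{equation}\label{flip}
p_W=\alpha p_{\tilde W},\qquad p_J=\alpha p_{\Lambda_\z\tilde W}.
\end{equation}

\subsection{The Asymptotic Result}
\begin{assumption}\label{as}
The matrices $\Lambda_\x,\Lambda_\z,W,J,M$ have compactly supported LEDs,
$\|H\|$ is bounded, and $\phi(\Lambda_\x)$ and $\phi(\Lambda_\z)$ are finite.
Furthermore, $\Lambda_\z\ge0$, $M>0$ and
$\phi(M^{-1})=g_M(0)<g_J(0)\le\infty$. Finally, for small negative arguments,
\begin{align}
{\rm R}_M&={\rm R}_\x+{\rm R}_J,\label{adf}\\
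{\rm S}_{\Lambda_\z\tilde W}&={\rm S}_\z\,{\rm S}_{\tilde W}.\label{mdf}
\end{align}
\end{assumption}
These are the hypotheses of \cite[Theorem~1]{SAEP}, with the conventions used
there written out: first moments are finite, $\Lambda_\z$ is non-negative, and
inverse moments are those of the LEDs. The S-transforms in \eqref{mdf}
presuppose $\F_\z,\F_W\ne\delta_0$. Only the identities \eqref{adf} and
\eqref{mdf} are assumed, not freeness itself. The following theorem is
deterministic, so for random matrices it holds almost surely if its hypotheses
do.

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold.

(a) The limiting equations have a positive solution with
$\chi_\x=\phi(M^{-1})$, and at this solution
\begin{equation}\label{limit}
\lim\frac{\ln\det M}K=\int\ln(x+v_\x)\,\dd\F_\x
+\alpha\int\ln(x+v_\z)\,\dd\F_\z
+\int\ln(\lambda_\x+\lambda_\z x)\,\dd\F_W+\ln\chi_\x+\alpha\ln\chi_\z .
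\end{equation}

(b) Suppose that $\Lambda_\x\ge0$, or else that
\begin{equation}\label{edge}
\ell_M>0\qquad\text{and}\qquad
\liminf\,\min_i[\Lambda_\x]_{ii}\ge\min\{\ell_\x,0\}.
\end{equation}
Then there is $\delta>0$ such that, for large $K$, \eqref{fix} has exactly one
admissible solution with $\chi_\x\le\phi(M^{-1})+\delta$. If $\Lambda_\x\ge0$,
there is no other positive solution. This solution converges to the one in (a),
it satisfies \eqref{formula} with $\epsilon=o(N)$, and
\begin{equation}\label{asym}
\chi_\x\simeq\Tr M^{-1},\qquad
v_\x\simeq\lambda_\z{\rm R}_W(-\lambda_\z\chi_\x),\qquad
v_\z\simeq\lambda_\x{\rm S}_{\tilde W}(-\lambda_\z\chi_\z).
\end{equation}
\end{theorem}
\emph{Proof:} See Appendix~\ref{appA}.

Condition \eqref{edge} says that $\F_M$ stays away from zero and that
$\Lambda_\x$ has no negative outliers. The inverse in the first relation of
\eqref{asym} is missing, by a misprint, from the statement in \cite{SAEP}.

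\subsection{Haar-Distributed Eigenvectors}
A bounded error requires more information on the eigenvectors than
\eqref{adf} and \eqref{mdf} provide. Invariance from the left and right
supplies it.

\begin{theorem}\label{haar}
Let $H=UDV^\dagger$ with independent Haar orthogonal matrices $U$ and $V$, and
let $D,\Lambda_\x,\Lambda_\z$ be deterministic with bounded norms. Suppose that
the hypotheses of Theorem~\ref{main}(b) hold almost surely and that, for some
$c>0$, $M\ge cI$ with probability tending to one. Then $\epsilon=O_P(1)$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{appB}.

\section{Counterexamples to the Uncorrected Statement}
All the examples below satisfy Assumption~\ref{as}. In each of them
$\F_\z=\delta_1$ and one of $\F_\x,\F_J$ is a point mass, so that \eqref{adf}
and \eqref{mdf} are immediate.

\subsection{The Error Term}
Let $H=I$ and $m=o(K)$. Let each of $\Lambda_\x$ and $\Lambda_\z$ have $m$
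diagonal entries equal to $2$ and the rest equal to $1$. If the twos occupy the
same positions, then $\det M=4^m2^{K-m}$. If they occupy disjoint positions,
then $\det M=3^{2m}2^{K-2m}$. Equations \eqref{fix} and the explicit terms on
the right of \eqref{formula} are the same in both cases. Hence
$|\epsilon|\ge\frac m2\ln\frac98$ in one of them, and no rate better than
$o(N)$ holds in general.

\subsection{Existence}
Let $H=I$, $\Lambda_\z=\diag(2,1,\dots,1)$ and
$\Lambda_\x=\diag(-1-2/K,\,d_2-1,\dots,d_K-1)$. For $d_i=2$ only the second
condition in \eqref{edge} fails. For $d_i=3\sqrt{i/K}$ only the first fails,
and $\phi(M^{-1})=2/3<1=g_J(0)$. In both cases a positive solution must have
$v_\x=\lambda_\z=h^K_\z(v_\z)\in[1,1+1/K]$. Then $\det(\Lambda_\x+v_\x I)<0$
and \eqref{formula} is meaningless. So neither condition can be dropped.

\subsection{Uniqueness}
Let $K=2N$, $H=(I\;\,0)$, $\Lambda_\z=I$ and
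$\Lambda_\x=\diag(-1/K,1,\dots,1)$, so that \eqref{edge} holds. Equations
\eqref{fixR}--\eqref{fixz} give $\lambda_\z=1$, $v_\z=\lambda_\x$ and
$v_\x=\lambda_\x/(2\lambda_\x+1)$. The difference
$\Tr(\Lambda_\x+v_\x I)^{-1}-\chi_\x$ tends to $+\infty$ as
$v_\x\downarrow1/K$. For large $K$ it is negative at $\lambda_\x=1/2$ and
positive at $\lambda_\x=2$. Hence there are at least two admissible solutions.

\section{Summary and Outlook}
The log-determinant formula of self-averaging EP follows from one
differentiation along the curve defined by its own equations. Its error is
$o(N)$ under the convolution hypotheses and is bounded in probability for
invariant ensembles. We have not treated the derivatives of $\epsilon$ with
respect to individual precisions, which \cite{SAEP} estimates heuristically;
see \cite{CO} for that question. It would be useful to extend
Theorem~\ref{haar} to randomly permuted cosine transforms, and to precisions
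that depend on $H$, as they do at an EP fixed point.

\appendices
\section{Proof of Theorem~\ref{main}}\label{appA}
\subsection{Preliminaries}\label{prelim}
We solve \eqref{fixR}--\eqref{fixz}. The computation is the same for empirical
and for limiting distributions. Put $s=\lambda_\x/\lambda_\z$ and
$b=\lambda_\z\chi_\z$, so that $v_\x/\lambda_\z=1/(\lambda_\z\chi_\x)-s$ and
$v_\z/\lambda_\x=(1-b)/(bs)$. By \eqref{RS} and \eqref{flip} the three
equations say
\begin{equation}\label{three}
g_W(s)=\lambda_\z\chi_\x,\qquad p_W(s)=\alpha\lambda_\z\chi_\z,\qquad
g_\z(v_\z)=\chi_\z .
\end{equation}
With $u=\alpha b$, their positive solutions are therefore exactly
\begin{equation}\label{curve}
s=p_W^{-1}(u),\qquad v_\z=p_\z^{-1}(u/\alpha),\qquad
\lambda_\z=h_\z(v_\z),\qquad\lambda_\x=s\lambda_\z,\qquad
v_\x=\lambda_\z h_W(s),
\end{equation}
where $0<u<u_0\triangleq\min\{1-\F_W(0),\,\alpha(1-\F_\z(0))\}$. Note that
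$v_\x\chi_\x=h_W(s)g_W(s)=u$.

All five functions in \eqref{curve} are analytic and nonincreasing in $u$, and
$\dd\lambda_\x/\dd u<0$. As $u\downarrow0$ we have
$s,v_\z,\lambda_\x\to\infty$, while $\lambda_\z$ and $v_\x$ stay bounded. As
$u\uparrow u_0$, either $s\to0$, or else $u_0<\alpha$, $v_\z\to0$ and
$\lambda_\z=uv_\z/(\alpha-u)\to0$. In both cases $\lambda_\x\to0$. We may thus
parametrize the curve by $\lambda\triangleq\lambda_\x\in(0,\infty)$, and then
$u'<0$, $v_\x'\ge0$ and $\chi_\x'<0$.

\subsection{Derivation of Theorem~\ref{main}(a)}\label{parta}
We work on the limiting curve and first read off the two hypotheses. By
\eqref{RS} and \eqref{curve}, ${\rm S}_\z(-b)=1/\lambda_\z$ and
${\rm S}_{\tilde W}(-b)=(1-b)/(bs)$. Their product is $(1-b)/(b\lambda)$, so
\eqref{mdf} and \eqref{flip} give $p_J(\lambda)=u=v_\x\chi_\x$, that is,
\begin{equation}\label{gJ}
g_J(\lambda)=\chi_\x .
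\end{equation}
This holds for large $\lambda$, and hence for all $\lambda>0$ by analyticity.
Since $g_M(0)<g_J(0)$, there is $\lambda^*>0$ with
$\chi_\x(\lambda^*)=g_M(0)$.

Define $t\triangleq g_M^{-1}(\chi_\x)>-\ell_M$ on the open half-line
$\mathcal I$ of those $\lambda>0$ for which it exists. Then $t'>0$,
$\mathcal I\supseteq(\lambda^*,\infty)$, and $t\downarrow0$ as
$\lambda\downarrow\lambda^*$. If $\ell_M>0$, then $\lambda^*\in\mathcal I$. We
have ${\rm R}_M(-\chi_\x)=1/\chi_\x-t$ and, by \eqref{gJ},
${\rm R}_J(-\chi_\x)=v_\x$. Thus \eqref{adf} says, for large $\lambda$, that
\begin{equation}\label{gx}
w\triangleq t+v_\x>-\ell_\x\qquad\text{and}\qquad g_\x(w)=\chi_\x .
\end{equation}
By analyticity this persists on $\mathcal I$ unless $w$ reaches $-\ell_\x$
there. If it did, then, as $w'>0$, the real analytic function
$\chi_\x\circ w^{-1}$ would continue $g_\x$ across $-\ell_\x$. By Stieltjes
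inversion $\F_\x$ would have no mass near $\ell_\x$, which is absurd. So
\eqref{gx} holds on all of $\mathcal I$.

Now we differentiate. Let
\[
\Psi\triangleq\alpha\int\ln[\chi_\z(x+v_\z)]\,\dd\F_\z
+\int\ln(\lambda+\lambda_\z x)\,\dd\F_W,\qquad
\Phi\triangleq\Psi+\int\ln[\chi_\x(x+t+v_\x)]\,\dd\F_\x .
\]
By \eqref{three} and \eqref{gx}, along the curve,
\begin{align}
\dd\Psi&=\alpha\chi_\z\dd v_\z-\alpha\chi_\z(\dd\lambda_\z+\dd v_\z)
+\chi_\x\dd\lambda+\alpha\chi_\z\dd\lambda_\z=\chi_\x\dd\lambda,\label{dPsi}\\
\dd\Phi&=\chi_\x\dd\lambda+\chi_\x(\dd t+\dd v_\x)
-\chi_\x(\dd\lambda+\dd v_\x)=g_M(t)\,\dd t .\nonumber
\end{align}
Hence $\Phi-\int\ln(x+t)\,\dd\F_M$ is constant. As $\lambda\to\infty$, the
quantities $\chi_\z(x+v_\z)$, $\chi_\x(\lambda+\lambda_\z x)$,
$(x+t+v_\x)/t$ and $(x+t)/t$ tend to $1$ uniformly for bounded $x$. So the
constant is zero.

Let $\lambda\downarrow\lambda^*$. By monotone convergence \eqref{gx} becomes
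the limiting form of \eqref{fixx}, and the right-hand side of \eqref{limit}
equals $\int\ln x\,\dd\F_M$. So does the left-hand side, because the bounds on
$\Tr M$ and $\Tr M^{-1}$ make the logarithm uniformly integrable.
\hfill$\square$

\subsection{Derivation of Theorem~\ref{main}(b)}\label{partb}
On the curve, the remaining equation \eqref{fixx} is $f^K(\lambda)=0$, where
\[
f(\lambda)\triangleq v_\x[g_\x(v_\x)-\chi_\x]
=\int\frac{v_\x}{x+v_\x}\,\dd\F_\x-u .
\]
We claim that
\begin{equation}\label{cross}
v_\x(\lambda^*)>-\min\{\ell_\x,0\},\qquad f(\lambda^*)=0<f'(\lambda^*),\qquad
f>0\ \text{ on }(\lambda^*,\infty).
\end{equation}
If $\Lambda_\x\ge0$, this follows from (a) and $f'\ge-u'>0$. The same
inequality for $f^K$ shows that \eqref{fix} then has at most one positive
solution. Under \eqref{edge} we have $\lambda^*\in\mathcal I$, and
\eqref{cross} follows from \eqref{gx}: indeed
$f=v_\x[g_\x(v_\x)-g_\x(v_\x+t)]$ with $t(\lambda^*)=0$ and $t'>0$.

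Choose $\lambda_1<\lambda^*$ so close to $\lambda^*$ that
$v_\x(\lambda_1)>-\min\{\ell_\x,0\}$ and $f'>0$ on $[\lambda_1,\lambda^*]$.
Weak convergence implies that the functions $g^K$ converge locally uniformly,
with all derivatives, wherever their denominators stay away from zero. The
curve is built from them by arithmetic, composition, and inversion of functions
with nonzero derivative. So the empirical curve converges in the same sense.
In particular, for large $K$ the matrix $\Lambda_\x+v_\x^KI$ is uniformly
positive definite on $[\lambda_1,\infty)$, and there $f^K\to f$ locally in
$C^1$.

Every zero of $f^K$ in this range satisfies
$\lambda=h^K_\x(v_\x^K)\le\Tr\Lambda_\x=O(1)$. By \eqref{cross}, for large $K$
there is thus exactly one such zero $\lambda^K$, and $\lambda^K\to\lambda^*$.
Any other admissible solution has $\lambda<\lambda_1$, so its $\chi_\x$ exceeds
$\chi^K_\x(\lambda_1)$, which tends to $\chi_\x(\lambda_1)>\phi(M^{-1})$. This
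proves existence, uniqueness and convergence.

The three matrices on the right of \eqref{formula} are uniformly positive
definite and have bounded normalized traces. So the explicit terms there,
divided by $K$, converge to those of \eqref{limit}, and $\epsilon=o(N)$.
Finally, \eqref{asym} follows from (a) and the continuity of the transforms.
\hfill$\square$

\section{Proof of Theorem~\ref{haar}}\label{appB}
\subsection{Preliminaries}
We use concentration of Haar measure \cite[Theorem~5.17]{Meckes}: if $L$ is
$\kappa$-Lipschitz on $SO(n)$ for the Frobenius norm, then
\begin{equation}\label{conc}
\mathbb P(|L-\E L|\ge y)\le2\exp\bigl(-(n-2)y^2/(24\kappa^2)\bigr).
\end{equation}
The expected determinant below is the finite free multiplicative convolution of
\cite{MSS}. The bound on its terms is a variant of an inequality of Han and
Niles-Weed \cite{HNW}. We derive both.

\begin{lemma}\label{lem}
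Let $A,B$ be deterministic real symmetric $n\times n$ matrices with bounded
norms and traces $o(\sqrt n)$, such that
$\rho\triangleq\phi(A^2)\phi(B^2)<1$. Let $T=I-AQBQ^\dagger$ with $Q$ Haar
orthogonal. Suppose that for some $c>0$ the event $\mathcal E$ that $\det T>0$
and all singular values $\sigma_i(T)$ are at least $c$ has probability tending
to one. Then $\ln\det T=O_P(1)$.
\end{lemma}
\emph{Proof:} We may take $A=\diag(a_i)$ and $B=\diag(b_i)$. By the
Cauchy--Binet formula and symmetry, each squared $j\times j$ minor of $Q$ has
mean $1/\binom nj$. Expanding in principal minors, we obtain
\begin{equation}\label{Edet}
\E\det T=\sum_{j=0}^n(-1)^j\,e_j(a)\,e_j(b)\Big/\binom nj,
\end{equation}
where $e_j$ is the $j$th elementary symmetric polynomial. Locally uniformly in
$\zeta\in\mathbb C$ we have
$\prod_i(1+\zeta a_i/\sqrt n)\to\exp(-\phi(A^2)\zeta^2/2)$, and likewise for
$B$. So each odd term of \eqref{Edet} tends to $0$, and the term $j=2k$ tends
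to $\binom{2k}k(\rho/4)^k$.

To dominate the terms, put $\tau_A=\Tr A^2+n(\Tr A)^2\to\phi(A^2)$. The
arithmetic--geometric mean inequality gives
\[
\prod_i|1+\zeta a_i|^2\le(1+2|\zeta\Tr A|+|\zeta|^2\Tr A^2)^n
\le(1+1/n+|\zeta|^2\tau_A)^n\le{\rm e}\,(1+|\zeta|^2\tau_A)^n .
\]
Cauchy's estimate and Stirling's formula then yield
\[
e_j(a)^2\le{\rm e}\,\tau_A^j\inf_{y>0}\frac{(1+y)^n}{y^j}
=\frac{{\rm e}\,\tau_A^j\,n^n}{j^j(n-j)^{n-j}}
\le C\sqrt{j+1}\,\tau_A^j\binom nj .
\]
Thus the $j$th term has modulus at most $C\sqrt{j+1}\,(\tau_A\tau_B)^{j/2}$.
By dominated convergence, $\E\det T\to(1-\rho)^{-1/2}$.

Let $L=\sum_i\ln\max\{\sigma_i(T),c\}$ and $Y=L-\E L$. Then
$|\det T|\le{\rm e}^L$ always, and $\det T={\rm e}^L$ on $\mathcal E$. The
vector of singular values is $1$-Lipschitz for the Frobenius norm, so $L$ is
$O(\sqrt n)$-Lipschitz in $Q$. Changing the sign of a column of $Q$ leaves $T$
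unchanged, so we may take $Q$ Haar on $SO(n)$. By \eqref{conc}, $Y=O_P(1)$ and
$\E{\rm e}^{2Y}=O(1)$. Consequently
\[
\bigl|{\rm e}^{-\E L}\,\E\det T-\E{\rm e}^Y\bigr|
\le2\,\E[{\rm e}^Y1_{\mathcal E^c}]\to0 .
\]
Since $1\le\E{\rm e}^Y=O(1)$, we get $\E L=O(1)$. On $\mathcal E$ we have
$\ln\det T=\E L+Y$, which proves the lemma. \hfill$\square$

\subsection{Derivation of Theorem~\ref{haar}}
We center the resolvents, as in Haagerup's approach to the transforms
\cite{Haagerup}. On the empirical curve, near $\lambda^*$, let
\[
A_{\rm a}=I-\chi_{\rm a}^{-1}(\Lambda_{\rm a}+v_{\rm a}I)^{-1},\qquad
B_\x=I-\chi_\x^{-1}(J+\lambda I)^{-1},\qquad
B_\z=I-\chi_\z^{-1}\tilde W(\lambda I+\lambda_\z\tilde W)^{-1},
\]
where ${\rm a}\in\{\x,\z\}$. These matrices have bounded norms. Multiplying out
shows that
\begin{align}
M&=\chi_\x(\Lambda_\x+v_\x I)(I-A_\x B_\x)(J+\lambda I),\label{facx}\\
\lambda I+\Lambda_\z\tilde W&=\chi_\z(\Lambda_\z+v_\z I)(I-A_\z B_\z)
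(\lambda I+\lambda_\z\tilde W).\label{facz}
\end{align}
Put $\epsilon_{\rm a}(\lambda)=\ln\det(I-A_{\rm a}B_{\rm a})$. Taking
determinants and using $\det(I+XY)=\det(I+YX)$, we find
\begin{equation}\label{exact}
\epsilon_\z(\lambda)=\ln\det(J+\lambda I)-K\Psi^K(\lambda),\qquad
\epsilon=\epsilon_\x(\lambda^K)+\epsilon_\z(\lambda^K).
\end{equation}

We first bound $\epsilon_\z$ along any deterministic sequence
$\lambda\to\lambda^*$. By \eqref{three}, $\tr A_\z=\tr B_\z=0$. With
$r=\lambda_\z/v_\z$, the spectra of $A_\z$ and $B_\z$ lie in $[-r,1)$ and
$(-1/r,1]$, respectively. Hence, in the limit,
\[
r-\phi(A_\z^2)=\phi[(I-A_\z)(A_\z+rI)]>0,
\]
where the inequality is strict because $\F_\z\ne\delta_0$. Similarly
$\phi(B_\z^2)\le1/r$, so $\phi(A_\z^2)\phi(B_\z^2)<1$. The left-hand side of
\eqref{facz} has a positive determinant and the bounded inverse
$\lambda^{-1}[I-\Lambda_\z H(J+\lambda I)^{-1}H^\dagger]$. Thus
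Lemma~\ref{lem} applies with $Q=U$ and gives $\epsilon_\z(\lambda)=O_P(1)$.

Next we bound $\tr B_\x$. By \eqref{dPsi} and \eqref{exact},
\[
\epsilon_\z'=\tr(J+\lambda I)^{-1}-K\chi_\x=-\chi_\x\tr B_\x ,
\]
and so $\epsilon_\z'''=O(K)$ near $\lambda^*$. A central difference at
$\lambda^K$ with step $\eta=K^{-1/3}$ gives
$\tr B_\x=O_P(\eta^{-1}+K\eta^2)=O_P(K^{1/3})$.

It remains to bound $\epsilon_\x(\lambda^K)$. Here $\tr A_\x=0$ by
\eqref{fixx}. On the limiting curve $v_\x=h_J(\lambda)$ by \eqref{gJ}. At
$\lambda^*$ we therefore have $v_\x'=\phi(B_\x^2)$,
$g_\x'(v_\x)=-\chi_\x^2[1+\phi(A_\x^2)]$ and $\chi_\x'=-\chi_\x^2(1+v_\x')$.
Thus \eqref{cross} gives
\[
0<f'(\lambda^*)=v_\x\chi_\x^2\,[1-\phi(A_\x^2)\phi(B_\x^2)] .
\]
By \eqref{facx}, $I-A_\x B_\x$ has a positive determinant and a bounded inverse
whenever $M\ge cI$. Now condition on $U$, which determines $V^\dagger B_\x V$.
Every subsequence has a further subsequence along which both $\tr B_\x/\sqrt K$
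and $\mathbb P(M\not\ge cI\mid U)$ tend to zero almost surely. Along it,
Lemma~\ref{lem} with $Q=V$ shows that $\epsilon_\x$ is almost surely
conditionally tight, and bounded convergence removes the conditioning. Hence
$\epsilon_\x(\lambda^K)=O_P(1)$, and \eqref{exact} completes the proof.
\hfill$\square$

\end{document}
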